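# An Exponential Lower Bound on the Worst-Case Iteration Count of Conditional-Mean Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

This communication studies how long the iterative conditional-mean extractor of Zarzoso, Martín-Clemente and Hornillo-Mellado can run on noiseless unitary mixtures of $n$ i.i.d. symmetric binary sources. For every fixed correct classification ratio $r\in(0.5,0.748]$, we construct an initial support estimate, with errors that depend on the interfering sources, from which the algorithm is slow. With high probability over a block of $T$ samples, it performs at least $\min\{2^{n/6},T^{1/4}\}$ iterations, up to a factor polynomial in $n$, without extracting any source. In the large-sample limit the worst-case iteration count is $2^{\Theta(n)}$. In that limit, FastICA started from the same vector brings the interference below $-60$ dB in two iterations, and a ratio $r\ge0.9$ guarantees exact conditional-mean extraction in $O(\log\log n)$ iterations.

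*Keywords:* Independent component analysis, conditional statistics, convergence analysis, lower bounds.

## 1. Introduction

Classical methods for independent component analysis (ICA) rely on higher-order statistics [1, 2]. Zarzoso, Martín-Clemente and Hornillo-Mellado [3] showed that first-order statistics suffice if one knows the positive support of the desired source, that is, the indices where it is positive. When this support is uncertain, they alternate between averaging the whitened data over the current support estimate and thresholding the resulting output. Each iteration is cheap, so the cost of the method depends on how many are needed. For binary sources, their approximate analysis [3, eqn. (16)] updates the correct classification ratio $r$ as

$$2r'-1=\operatorname{erf}\left(\sqrt{\frac{T}{2(n-1)}}\,(2r-1)\right).\tag{1}$$

For long blocks, this predicts success in one iteration from any $r>0.5$. The derivation treats support errors as independent of the interfering sources, which is generally not true of a support obtained by thresholding a mixture.

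On centered data, the iteration is Kwak's algorithm for L1-norm principal component analysis [4], whose link with ICA is studied in [5]. It terminates in finitely many steps [4], and converges linearly at a rate that depends on the data [6]. The closely related decision-directed and Sato equalizers are known to have spurious equilibria for discrete sources [7, 8]. Exponentially long transients are known for symmetric threshold networks [9] and for $k$-means [10], but those examples are obtained by designing the connection weights or the data points. In the binary ICA model the data are uniform on a rotated cube, and only the initial support can be chosen. To the best of our knowledge, no superpolynomial lower bound was available in this setting.

The present work shows that the choice of the initial support alone can make the algorithm exponentially slow, even though the desired source is 8 dB above every interferer throughout. Section 2 recalls the method and bounds its running time from above. Section 3 constructs a slow trajectory, and Section 4 derives the main result from it, for finite and infinite sample size. Section 5 shows that accurate support estimates rule out this behavior. Section 6 discusses consequences and limitations, and Section 7 concludes.

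## 2. Iterative Extraction of Binary Sources

The whitened observations are $\mathbf z(t)=\mathbf Q\mathbf s(t)$, $0\le t<T$, where $\mathbf Q\in\mathbb R^{n\times n}$ is unitary and $s_1$ is the source of interest. We work in the setting of eqn. (1):

A1) Each source takes the values $\pm1$ with equal probability.

A2) The sources are mutually independent and have i.i.d. samples.

Let $\langle\cdot\rangle$ denote the average over the block. Put $\mathbf c=\langle\mathbf s\rangle$ if the sample mean is removed, and $\mathbf c=\mathbf 0$ otherwise. Both variants appear in [3], and our results cover both. Up to a positive factor, the conditional mean over an index set $\mathcal S$ produces the output $\mathbf g(\mathcal S)^{\mathrm T}(\mathbf s(t)-\mathbf c)$, with global vector

$$\mathbf g(\mathcal S)=2\langle(\mathbf s-\mathbf c)1_{\mathcal S}\rangle=\langle\ell\mathbf s\rangle+\langle\mathbf s\rangle-(1+\langle\ell\rangle)\mathbf c.\tag{2}$$

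Here the label $\ell(t)$ equals $1$ on $\mathcal S$ and $-1$ elsewhere. Since $\mathbf Q$ cancels, the method of [3] reads as follows.

**Algorithm 1**

*Step 1.* Take an initial support $\mathcal S_0$ and set $j=1$.

*Step 2.* Compute the output $y(t)=\mathbf g(\mathcal S_{j-1})^{\mathrm T}(\mathbf s(t)-\mathbf c)$.

*Step 3.* Set $\mathcal S_j=\{t:y(t)>0\}$.

*Step 4.* Stop if $\mathcal S_j=\mathcal S_{j-1}$. Otherwise increase $j$ and return to Step 2.

The correct classification ratio of $\mathcal S$ is the fraction of its indices with $s_1(t)>0$. The total interference-to-signal ratio (ISR) of a global vector $\mathbf g$ is $\sum_{i\ge2}g_i^2/g_1^2$.

In the large-sample limit, written $T=\infty$, supports are events and averages are expectations. An iteration then replaces $\mathbf g$ by

$$\Phi(\mathbf g)=\mathrm E\{\mathbf s\operatorname{sign}(\mathbf g^{\mathrm T}\mathbf s)\}.\tag{3}$$

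The monotonicity argument of [4] gives an upper bound on the running time.

**Proposition 1.** *Algorithm 1 stops within $nT^4+2$ iterations if $T$ is finite, and within $4^{n-1}+3$ iterations if $T=\infty$.*

**Proof.** Let $\mathbf g=\mathbf g(\mathcal S_{j-1})$ and $\mathbf g'=\mathbf g(\mathcal S_j)$. The set $\mathcal S_j$ maximizes $\mathbf g^{\mathrm T}\mathbf g(\mathcal S)$ over all $\mathcal S$. Hence $\mathbf g^{\mathrm T}\mathbf g'\ge\|\mathbf g\|^2$, which gives

$$\|\mathbf g'\|^2\ge\|\mathbf g\|^2+\|\mathbf g'-\mathbf g\|^2.$$

If $\mathbf g'=\mathbf g$, the algorithm stops by the next iteration. For finite $T$, the global vectors lie in $2T^{-2}\mathbb Z^n\cap[-2,2]^n$, so they change at most $nT^4$ times. For $T=\infty$, they have norm at most 1 by Bessel's inequality, and all but the first lie in $2^{1-n}\mathbb Z^n$. They therefore change at most $4^{n-1}+1$ times. $\square$

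## 3. Construction of a Slow Trajectory

We build vectors $\mathbf u_0,\mathbf u_1,\dots$ that differ in a single coordinate, such that $\Phi(\mathbf u_\tau)$ is almost proportional to $\mathbf u_{\tau+1}$. The discrepancy will be too small to change the sign of any output sample. Step 3 then erases it, so errors do not accumulate.

Let $q\ge1$ and $m$ be integers, put $D=2^{q+2}$ and $M=2^m$, and assume

$$M\ge n^2D^2,\qquad n\ge 2m+2q+16.\tag{4}$$

By Lagrange's four-square theorem, there are nonnegative integers $c_1,\dots,c_4$ with

$$c_1^2+c_2^2+c_3^2+c_4^2=\lfloor 0.14\,M^2/(4D)^2\rfloor.\tag{5}$$

Table 1 defines $\mathbf u_\tau$ by assigning weights to $2m+2q+16$ sources. Any remaining sources receive weight zero.

**Table 1:** Entries of $\mathbf u_\tau$. The groups are disjoint.

| Group | Number of sources | Weights | Contribution to $\mathbf u_\tau^{\mathrm T}\mathbf s$ |
|---|---|---|---|
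| Head | $12$ | $6.17M$ for $s_1$; $2.39M$ for $s_2,\dots,s_{12}$ | $MH$ |
| Two upper ladders | $m-q-3$ each | $2D,4D,8D,\dots,M/2$ | $B$, $B'$ |
| Balancing group | $4$ | $4Dc_1,\dots,4Dc_4$ | $C$ |
| Two lower ladders | $q+2$ each | $1,2,4,\dots,D/2$ | $A$, $A'$ |
| Parity source | $1$ | $1$ | $s_\circ$ |
| Damping pairs | $2q$ | $D/2$ | $P_1,\dots,P_q$ |
| Moving source | $1$ | $D+2\tau$ | $(D+2\tau)s_*$ |

Thus $\mathbf u_\tau^{\mathrm T}\mathbf s=MH+V$, where

$$V=B+B'+C+L,\qquad L=W+\sum_{k=1}^qP_k+(D+2\tau)s_*,\qquad W=A+A'+s_\circ.$$

By uniqueness of binary expansions, $A$ and $A'$ are uniform on the odd integers in $(-D,D)$. Likewise, $B$ and $B'$ are uniform on the odd multiples of $2D$ in $(-M,M)$.

The ladders act as uniform dither, a classical way of linearizing a quantizer on average [11]. There are two copies of each so that every source is independent of at least one copy. Each damping pair halves the residual nonlinearity, leaving just enough to advance the moving weight by 2 per iteration. The balancing group keeps the head in equilibrium.

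**Proposition 2.** *Let $p=165/2048$ and assume (4). For every integer $\tau$ with $0\le\tau\le D/(64n)$,*

$$|\mathbf u_\tau^{\mathrm T}\mathbf s|\ge1\quad\text{and}\quad|\mathbf u_{\tau+1}^{\mathrm T}\mathbf s|\ge1\qquad\text{for all }\mathbf s\in\{\pm1\}^n,\tag{6}$$

$$\left\|\frac Mp\,\Phi(\mathbf u_\tau)-\mathbf u_{\tau+1}\right\|_1\le\frac12.\tag{7}$$

**Proof.** We write $\Phi_i$ and $u_i$ for the entries of $\Phi(\mathbf u_\tau)$ and $\mathbf u_\tau$.

*(a) Margin.* The sum $L$ is an odd integer. Let $R(L)$ be the odd multiple of $2D$ nearest to $L$. From (4) we have $m\ge2q+4$, so $n\ge6q+24\ge4(q+6)$. The moving weight is at most $2D$, which gives $|L|\le(q+4)D$ and

$$\max\{|L|,|R(L)|\}\le(q+6)D\le\sqrt M/4.\tag{8}$$

By (5) and the Cauchy–Schwarz inequality, $|C|\le2\sqrt{0.14}\,M<0.75M$. Hence $V$ is an odd integer with $|V|<3M$, and $|C+R(L)|<M$.

Write $H=6.17s_1+2.39X$ with $X=s_2+\dots+s_{12}$. Then $H=1$ exactly when $(s_1,X)=(-1,3)$, an event of probability $\binom{11}{7}2^{-12}=p$. Similarly, $H=-1$ exactly when $(s_1,X)=(1,-3)$. In these two cases $MH+V$ is an odd integer.

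In all other cases $|H|\ge3.78$, so $MH+V$ has the sign of $H$ and modulus at least $0.78M$. The same argument applies to $\mathbf u_{\tau+1}$, which proves (6).

*(b) Upper ladders and balancing group.* For an odd integer $x$, let $[x]$ be the nearest multiple of $4D$. Among the $M/(2D)$ equiprobable values of $B'$, exactly $\min\{|[x]|,M\}/(2D)$ have modulus below $|x|$. The others cancel in pairs in $\mathrm E\{\operatorname{sign}(B'+x)\}$. Therefore $M\,\mathrm E\{\operatorname{sign}(B'+x)\}$ equals $[x]$ clipped to the interval $[-M,M]$.

Put $Z=B+C+R(L)$, so that $|Z|<2M$. Since $B$ is an odd multiple of $2D$, while $M$ and $C$ are multiples of $4D$, we have $[\pm M+B+C+L]=\pm M+Z$. Averaging over $B'$ alone gives

$$\begin{aligned}M\,\mathrm E_{B'}\{\operatorname{sign}(M+V)\}&=M+\min\{Z,0\},\\ M\,\mathrm E_{B'}\{\operatorname{sign}(-M+V)\}&=-M+\max\{Z,0\}.\end{aligned}\tag{9}$$

Let $s_i$ belong neither to the head nor to $B'$. By part (a), only the events $H=\pm1$ contribute to $\Phi_i$. Adding the two lines of (9) yields

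$$\frac Mp\Phi_i=\mathrm E\{s_iZ\}.\tag{10}$$

For sources in $B$ or $C$, and for unused sources, the right-hand side is exactly $u_i$. By symmetry between the ladders, $(M/p)\Phi_i=u_i$ also holds in $B'$. None of these coordinates contributes to (7).

*(c) Head.* Let $\theta=\mathrm E\{|Z|\}/(2M)$. As $Z$ is symmetric, (9) gives $\mathrm E\{\operatorname{sign}(\pm M+V)\}=\pm(1-\theta)$. Hence

$$\Phi_i=\mathrm E\{s_i\operatorname{sign}H\}-2p\theta\,\mathrm E\{s_i\mid H=1\},\qquad i\le12.$$

The sign of $H$ is $s_1$ if $|X|=1$, and $\operatorname{sign}X$ otherwise. Using $\mathrm P(|X|=1)=924/2048$ and $\mathrm E\{|X|\}=5544/2048$, we find that $\mathrm E\{s_i\operatorname{sign}H\}$ equals $924/2048$ for $i=1$ and $420/2048$ for $2\le i\le12$. The corresponding conditional means given $H=1$ are $-1$ and $3/11$. Thus

$$\frac{\Phi_1}p=5.6+2\theta,\qquad\frac{\Phi_i}p=\frac{28-6\theta}{11},\quad2\le i\le12.$$

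At $\theta=0.285$ these values are exactly $6.17$ and $2.39$. The head therefore contributes $8M|\theta-0.285|$ to (7).

To evaluate $\theta$, note that the values of $B$ are the midpoints of a partition of $[-M,M]$ into cells of length $4D$. Fix $v=C+R(L)$, so that $-v$ is one of these midpoints. The midpoint rule for $\int_{-M}^M|b+v|\,\mathrm db=M^2+v^2$ is exact on every cell except the one centered at $-v$, where it falls short by $4D^2$. Hence $\mathrm E_B\{|B+v|\}=(M^2+v^2-4D^2)/(2M)$, and

$$\theta=\frac{M^2+\mathrm E\{C^2\}+\mathrm E\{R(L)^2\}-4D^2}{4M^2}.$$

By (5), $\mathrm E\{C^2\}-0.14M^2$ lies in $[-16D^2,0]$, and $16D^2\le M/16$ by (4). By (8), $\mathrm E\{R(L)^2\}-4D^2$ lies in $[0,M/16]$. So $|\theta-0.285|\le1/(64M)$, and the head contributes at most $1/8$.

*(d) Sources in $L$.* Define two functions on the odd integers. The sawtooth $\phi$ has period $2D$ and equals $D-x$ on $(0,2D)$. The square wave $\psi$ equals $1$ on $(0,2D)$ and satisfies $\psi(x+2D)=-\psi(x)$. Checking the interval $(0,4D)$ and using periodicity shows that

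$$R(x)=x+\phi(x)+D\psi(x).$$

Let $s_i$ be a source in $L$. At least one lower ladder does not contain it. Given all sources outside that ladder, $L$ is uniform on the $D$ odd residues modulo $2D$, over which $\phi$ averages to zero. Thus $\mathrm E\{s_i\phi(L)\}=0$, and (10) becomes

$$\frac Mp\Phi_i=u_i+f_i,\qquad f_i=D\,\mathrm E\{s_i\psi(L)\}.\tag{11}$$

Each $P_k$ equals $0$ with probability $1/2$, and $\pm D$ with probability $1/4$ each. Since $\psi(x+D)+\psi(x-D)=0$,

$$\mathrm E\{\psi(x+P_k)\}=\tfrac12\psi(x).\tag{12}$$

Consider first the moving source. Apply (12) to all $q$ pairs. Because $D2^{-q}=4$, $\psi$ is odd and $W$ is symmetric,

$$f_*=4\,\mathrm E\{\psi(W+D+2\tau)\}.$$

We have $\mathrm P(A+A'=2k)=(D-|k|)/D^2$ for $|k|<D$. The event $|W|>D$ always occurs when $|k|>D/2$, with probability one half when $|k|=D/2$, and never otherwise. Therefore

$$\mathrm P(|W|>D)=\frac1{D^2}\left[\frac D2\left(\frac D2-1\right)+\frac D2\right]=\frac14.$$

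Since $|W|<2D$, it follows that $\mathrm E\{\psi(W+D)\}=3/4-1/4=1/2$. Shifting the argument by $2\tau$ changes $\psi$ only if a multiple of $2D$ is crossed, which happens for $\tau$ of the $D$ equiprobable residues. Hence

$$|f_*-2|\le8\tau/D.\tag{13}$$

Now let $s_i$ be any other source in $L$. Apply (12) to $q-1$ pairs not containing $s_i$, and let $W'$ be $W$ plus the remaining pair. Averaging over $s_*$ and using $\psi(x-2D)=-\psi(x)$ gives

$$f_i=4\,\mathrm E\big\{s_i\big[\psi(W'+D+2\tau)-\psi(W'+D-2\tau)\big]\big\}.$$

The bracket has modulus at most 2, and it vanishes except on $2\tau$ of the $D$ equiprobable residues of $W'$. Hence

$$|f_i|\le16\tau/D.\tag{14}$$

The vector $\mathbf u_{\tau+1}$ is obtained from $\mathbf u_\tau$ by adding 2 to the moving weight. By (11), (13) and (14), the sources in $L$ contribute at most $16n\tau/D\le1/4$ to (7). Together with parts (b) and (c), this completes the proof. $\square$

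## 4. Lower Bound on the Number of Iterations

The margin in (6) also absorbs sampling errors. This leads to the main result.

**Proposition 3.** *Assume A1–A2. Let $r\in(0.5,0.748]$, let $K\ge1$ be an integer, and suppose that*

$$n\ge6\log_2K+10\log_2n+56,\qquad\frac{2^{48}n^{11}K^4}{(2r-1)^2}\le T\le\infty.\tag{15}$$

*There is a memoryless randomized rule for selecting $\mathcal S_0$ from the source samples, with*

$$\mathrm P(t\in\mathcal S_0)=\tfrac12,\qquad\mathrm P(s_1(t)>0\mid t\in\mathcal S_0)=r,$$

*for which the following statements hold with probability at least $1-e^{-n}$, and surely if $T=\infty$.*

1. *The supports $\mathcal S_1,\dots,\mathcal S_K$ are pairwise distinct, so Algorithm 1 performs at least $K$ iterations.*
2. *Each of these supports has a correct classification ratio between $0.748$ and $0.749$.*
3. *In each of these iterations, the global vector satisfies $|g_i|<0.39\,g_1$ for all $i\ge2$, and its total ISR lies between $1.67$ and $1.68$.*

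**Proof.** Let $D$ be the smallest power of two with $D\ge64nK$, and $M$ the smallest power of two with $M\ge n^2D^2$. Then $D<2^7nK$ and $M<2^{15}n^4K^2$, so

$$2m+2q+16=2\log_2(MD)+12<6\log_2K+10\log_2n+56\le n.$$

Thus Proposition 2 applies for $0\le\tau\le K$. Also $M>10^{10}$, because $n\ge56$.

By (7), $\Phi_1(\mathbf u_\tau)$ is within $1/M$ of $6.17p=0.49709\ldots$ The number $\gamma=(2r-1)/\Phi_1(\mathbf u_0)$ therefore satisfies $2r-1\le\gamma<1$. Let $\xi(t)$ be i.i.d. signs with mean $\gamma$, independent of the sources, and define the labels

$$\ell_0(t)=\xi(t)\operatorname{sign}(\mathbf u_0^{\mathrm T}\mathbf s(t)),\qquad\ell_j(t)=\operatorname{sign}(\mathbf u_j^{\mathrm T}\mathbf s(t)),\quad1\le j\le K.$$

They have zero mean, and $\mathrm E\{\ell_j\mathbf s\}=\gamma_j\Phi(\mathbf u_j)$, where $\gamma_0=\gamma$ and $\gamma_j=1$ otherwise. Take $\mathcal S_0=\{t:\ell_0(t)=1\}$. Since $\mathrm E\{\ell_0s_1\}=2r-1$, this set has the two stated probabilities.

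For finite $T$, put $\eta=2\sqrt{n/T}$. By Hoeffding's inequality [12], an average of $T$ i.i.d. signs deviates from its mean by more than $\eta$ with probability at most $2e^{-T\eta^2/2}=2e^{-2n}$. Apply this to the entries of $\langle\mathbf s\rangle$, $\langle\ell_j\mathbf s\rangle$ and $\langle\ell_j\rangle$ for $0\le j\le K$. All are within $\eta$ of their means, except with probability at most

$$2(n+1)(K+2)e^{-2n}\le e^{-n}.$$

We work on this event. For $T=\infty$, put $\eta=0$. In both cases (15) gives

$$16n\eta M\le(2r-1)/16\le\gamma p.\tag{16}$$

We now show by induction that $\mathcal S_j=\{t:\ell_j(t)=1\}$ for $0\le j\le K$. Suppose this holds for some $j\le K$. By (2), every entry of $\mathbf g(\mathcal S_j)-\gamma_j\Phi(\mathbf u_j)$ has modulus at most $2\eta$. Combining this with (7) and (16),

$$\left\|\frac M{\gamma_jp}\,\mathbf g(\mathcal S_j)-\mathbf u_{j+1}\right\|_1\le\frac12+\frac18.\tag{17}$$

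The centering term satisfies $|\mathbf g(\mathcal S_j)^{\mathrm T}\mathbf c|\le2n\eta\le\gamma_jp/(8M)$. Hence the next output, multiplied by $M/(\gamma_jp)$, is within $3/4$ of $\mathbf u_{j+1}^{\mathrm T}\mathbf s(t)$ at every index. By (6) the two have the same sign, which completes the induction.

Distinct vectors $\mathbf u_\tau$ are at $1$-norm distance at least 2. By (17), the vectors $\mathbf g(\mathcal S_1),\dots,\mathbf g(\mathcal S_K)$ are distinct, and so are the supports. This proves the first statement.

For $j\ge1$, the mean of $s_1$ over $\mathcal S_j$ is $(\langle\ell_js_1\rangle+\langle s_1\rangle)/(1+\langle\ell_j\rangle)$, which is within $4\eta\le1/M$ of $\Phi_1(\mathbf u_j)$. The correct classification ratio is therefore within $1/M$ of $(1+6.17p)/2=0.7485\ldots$ This proves the second statement.

Finally, the largest interfering weight of $\mathbf u_j$ is $2.39/6.17=0.3873\ldots$ times its first entry. By Table 1, (5) and (8), the total ISR of $\mathbf u_j$ is within $1/M$ of

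$$\frac{11\cdot2.39^2+2/3+0.14}{6.17^2}=1.671\ldots$$

Since the first entry is $6.17M$ and $M>10^{10}$, the third statement follows from (17). $\square$

For fixed $r$, the largest $K$ allowed by (15) is $\min\{2^{n/6},T^{1/4}\}$ up to a factor polynomial in $n$. Together with Proposition 1, the worst-case iteration count $I(n)$ in the large-sample limit satisfies

$$\left\lfloor2^{(n-56)/6}\,n^{-5/3}\right\rfloor\le I(n)\le4^{n-1}+3,\qquad\text{so that}\qquad I(n)=2^{\Theta(n)}.\tag{18}$$

For example, (15) holds with $n=300$, $K=10^8$ and $T=\infty$.

**Remark.** A looser stopping test in Step 4 does not rescue the extraction. By the third statement, any test that fires during the first $K$ iterations returns an output containing more interference than signal.

## 5. Accurate Support Estimates

Some restriction on $r$ is necessary in Proposition 3. A standard fourth-moment argument for small subsets of the cube (see [13, Ch. 9]) shows that accurate supports lead to fast extraction, however their errors depend on the sources.

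**Proposition 4.** *Assume A1–A2 and $T=\infty$. If $\mathcal S_0$ has probability $1/2$ and correct classification ratio $r\ge0.9$, then Algorithm 1 recovers $s_1$ exactly in $O(\log\log n)$ iterations.*

**Proof.** Let $F=\{\ell\ne s_1\}$ be the current error event, and suppose that its probability is $\varepsilon\le0.1$. Initially $\varepsilon=1-r$. Since $\ell=s_1(1-2\cdot1_F)$, we have $g_1=1-2\varepsilon\ge0.8$ and $g_i=-2\mathrm E\{s_1s_i1_F\}$ for $i\ge2$.

The variable $U=-s_1\sum_{i\ge2}g_is_i$ is a weighted sum of independent symmetric signs, with variance $\sigma^2=\sum_{i\ge2}g_i^2$. Its positive part thus satisfies $\mathrm E\{U_+^4\}\le3\sigma^4/2$. Hölder's inequality gives

$$\sigma^2=2\mathrm E\{U1_F\}\le2(3/2)^{1/4}\sigma\varepsilon^{3/4},\qquad\text{so that}\qquad\sigma^4\le24\varepsilon^3.$$

The next label can be wrong only if $U\ge g_1$. By Markov's inequality, its error probability satisfies

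$$\varepsilon'\le\frac{3\sigma^4}{2g_1^4}\le\frac{36\varepsilon^3}{0.8^4}\le88\varepsilon^3\le\varepsilon.$$

After $j$ iterations, therefore, $\sqrt{88}\,\varepsilon\le0.94^{3^j}$. Within $O(\log\log n)$ iterations we reach $24n^2\varepsilon^3<0.8^4$. Then $|U|\le\sqrt n\,\sigma<g_1$, so the next support is exactly $\{s_1>0\}$ and the following output is $s_1$. $\square$

## 6. Discussion

Proposition 3 limits how far the convergence analysis of [3] can be strengthened. For $r\le0.748$, no guarantee based only on $r$, $n$ and $T$ can give an iteration count polynomial in $n$ and $\log T$. Such a guarantee needs a further hypothesis, such as the independence between support errors and interferers that underlies eqn. (1).

The example also reverses the cost comparison with FastICA. For $T=\infty$, the kurtosis-based update [2] cubes each entry of the global vector, up to a common factor. Start it from the vector $\mathbf g(\mathcal S_0)$ of Proposition 3. After two iterations, its total ISR is

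$$\sum_{i\ge2}(g_i/g_1)^{18}\le1.68\cdot0.39^{16}<10^{-6}.$$

The initial support thus carries ample information about the desired source, and the delay is caused by the conditional-mean update itself.

The result has a counterpart outside signal processing. For nonnegative weights, $\Phi(\mathbf u)$ is the vector of Banzhaf indices, or degree-one Chow parameters, of the weighted majority game with weights $\mathbf u$ [13]. Fixed points of the map that replaces voting weights by voting powers are studied in [14]. All weights in Table 1 are nonnegative, so (18) shows that the longest transient of this map has length $2^{\Theta(n)}$.

The lower bound is a worst-case statement for noiseless binary mixtures. Its initial support is specially designed, and it says nothing about typical starts. The constants in (15) have not been optimized and lie far from the setting $n=10$, $T=1000$ simulated in [3]. We have not determined where the slow trajectory ends after its first $K$ iterations.

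## 7. Conclusions

The iterative conditional-mean extractor can be exponentially slow on the binary source model for which it was originally analyzed. In the large-sample limit, its worst-case iteration count is $2^{\Theta(n)}$ for every initial ratio in $(0.5,0.748]$, and $O(\log\log n)$ for ratios of at least $0.9$. With finite blocks, the count can reach $\min\{2^{n/6},T^{1/4}\}$ up to a factor polynomial in $n$. The sharp exponents, the ratio at which the slow behavior disappears, and the corresponding bounds for continuous sources remain open.

## References

[1] P. Comon, Independent component analysis, a new concept?, Signal Processing 36 (3) (1994) 287–314.

[2] A. Hyvärinen, E. Oja, A fast fixed-point algorithm for independent component analysis, Neural Computation 9 (7) (1997) 1483–1492.

[3] V. Zarzoso, R. Martín-Clemente, S. Hornillo-Mellado, Independent component analysis based on first-order statistics, Signal Processing 92 (8) (2012) 1779–1784.

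[4] N. Kwak, Principal component analysis based on L1-norm maximization, IEEE Transactions on Pattern Analysis and Machine Intelligence 30 (9) (2008) 1672–1680.

[5] R. Martín-Clemente, V. Zarzoso, On the link between L1-PCA and ICA, IEEE Transactions on Pattern Analysis and Machine Intelligence 39 (3) (2017) 515–528.

[6] C. Kim, D. Klabjan, A simple and fast algorithm for L1-norm kernel PCA, IEEE Transactions on Pattern Analysis and Machine Intelligence 42 (8) (2020) 1842–1855.

[7] J. E. Mazo, Analysis of decision-directed equalizer convergence, Bell System Technical Journal 59 (10) (1980) 1857–1876.

[8] Z. Ding, R. A. Kennedy, B. D. O. Anderson, C. R. Johnson, Jr., Local convergence of the Sato blind equalizer and generalizations under practical constraints, IEEE Transactions on Information Theory 39 (1) (1993) 129–144.

[9] E. Goles, J. Olivos, The convergence of symmetric threshold automata, Information and Control 51 (2) (1981) 98–104.

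[10] A. Vattani, k-means requires exponentially many iterations even in the plane, Discrete & Computational Geometry 45 (4) (2011) 596–616.

[11] R. M. Gray, T. G. Stockham, Jr., Dithered quantizers, IEEE Transactions on Information Theory 39 (3) (1993) 805–812.

[12] W. Hoeffding, Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association 58 (301) (1963) 13–30.

[13] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

[14] A. Arnell, R. Chen, E. Choi, M. Marinov, N. Polina, A. Prakash, On Banzhaf and Shapley-Shubik fixed points and divisor voting systems, arXiv:2010.08672 (2020).
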